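# The Convex Function Hidden in Multiobjective Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract:** The $1/k$ rate of gradient descent for convex multiobjective optimization holds for a weighted sum of the objectives whose weights change with $k$. We ask whether there is instead one convex function on which the method acts as a scalar subgradient method.

For convex objectives with $L$-Lipschitz gradients, this is exactly true of each trajectory in continuous time. For a fixed stepsize $t\le 1/L$ and bounded iterates, it is true of all iterates from the $k$th on, up to an error $O(k^{-3/2})$ in the subgradient inequality. The exponent is sharp in the worst case for every such stepsize, already with two objectives. For these stepsizes we also lower the constant in the $1/k$ rate from $1/2$ to its optimal value $1/4$. This requires new weights, since $1/2$ is best possible for the uniformly averaged multipliers.

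**Keywords:** Multiobjective optimization, gradient descent, implicit scalarization, cyclic monotonicity, worst-case analysis.

**Math. Subject Classification:** 90C29, 90C25.

## 1. Introduction

We study the problem
$$\min_{x\in\mathbb R^n}F(x)\equiv(f_1(x),\dots,f_m(x)),$$
where, throughout, every $f_i$ is convex and has an $L$-Lipschitz gradient. The steepest descent direction of Fliege and Svaiter [5] is
$$d(x)=\arg\min_{d\in\mathbb R^n}\Big\{\max_i\nabla f_i(x)^\top d+\tfrac12\|d\|^2\Big\}.\tag{1}$$
Gradient descent sets $x^{k+1}=x^k+td^k$, where $d^k=d(x^k)=-\sum_i\lambda_i^k\nabla f_i(x^k)$ and the multiplier $\lambda^k$ lies in the unit simplex.

Fliege, Vaz, and Vicente [6] proved that this method has the global rates of scalar gradient descent. For a fixed stepsize $t\le1/L$, their convex estimate takes the form
$$\sum_{i=1}^m\bar\lambda_i\big(f_i(x^k)-f_i(x^*)\big)\le\frac{\|x^0-x^*\|^2}{2tk},\qquad\bar\lambda=\frac1k\sum_{l=0}^{k-1}\lambda^l,\tag{2}$$
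where $x^*$ is the limit of the iterates. The constant $1/2$ reappears in the merit function bound of Tanabe, Fukuda, and Yamashita [10]. It also appears in the recent extension of (2) to other directions and arbitrary comparison points by Hu, Ho, and Yu [7]. Ferreira, Louzeiro, and Prudente [4] obtained the rate $1/k$ for $\min_{l\le k}\|d^l\|$.

For one objective, the exact worst case of gradient descent was found by Drori and Teboulle [2], and its leading constant is $1/4$. Teboulle and Vaisbourd [11] proved the corresponding bound for the proximal gradient method. These proofs follow the values of one convex function along the whole run. In another direction, Durand-Cartagena and Lemenant [3] showed that sufficiently regular, strongly self-contracted curves are gradient curves of convex functions after a change of time.

The scalarization in (2) depends on $k$, and its gradient need not generate any of the steps. Our question is whether some convex function generates all of them, with no change of time or stepsize. This function may depend on the run, and need not be smooth or a weighted sum of the $f_i$. To measure the failure of such a representation, let $E_k$ be the infimum of the numbers $\epsilon\ge0$ for which some convex $\phi:\mathbb R^n\to\mathbb R$ satisfies
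$$\phi(x)\ge\phi(x^l)-(d^l)^\top(x-x^l)-\epsilon\qquad\text{for all }x\in\mathbb R^n\text{ and all }l\ge k.\tag{3}$$
When $m=1$ one has $E_k=0$.

We show that the representation is exact in continuous time (Section 3). For a fixed $t\le1/L$ it can fail, and the worst case of $E_k$ over runs of given diameter has order $k^{-3/2}$ (Section 4). The obstruction is therefore of lower order than the gap in (2), which suggests that the scalar constant $1/4$ should survive. Section 5 proves that it does, provided the multipliers are averaged differently.

## 2. Descent over blocks of iterations

We call $\psi=\sum_i\lambda_if_i$, with $\lambda$ in the unit simplex, a *weighted sum*. By duality in (1), the vector $g(x)=-d(x)$ is the point of least norm in the convex hull of the gradients $\nabla f_i(x)$. Hence $\|g(\cdot)\|$ is $L$-Lipschitz, and every weighted sum satisfies
$$\nabla\psi(x)^\top g(x)\ge\|g(x)\|^2.\tag{4}$$
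Every weighted sum also satisfies (see Nesterov [8, Theorem 2.1.5])
$$\psi(y)\ge\psi(x)+\nabla\psi(x)^\top(y-x)+\frac1{2L}\|\nabla\psi(y)-\nabla\psi(x)\|^2.\tag{5}$$

**Algorithm 1** (fixed stepsize gradient descent)

1. Choose $t\in(0,1/L]$ and $x^0\in\mathbb R^n$.
2. For $k=0,1,\dots$, compute $g^k=g(x^k)$ and a multiplier $\lambda^k$, and set $x^{k+1}=x^k-tg^k$.

We write $\psi_k=\sum_i\lambda_i^kf_i$, so that $\nabla\psi_k(x^k)=g^k$.

The usual descent lemma guarantees a decrease of $t\|g^l\|^2/2$ per step, half of what the continuous-time method achieves. The free vector in the next lemma lets us recover most of the other half over a block of steps.

**Lemma 2.1.** *For every weighted sum $\psi$, all indices $a<b$, and every $\xi\in\mathbb R^n$,*
$$\psi(x^a)-\psi(x^b)\ge t\sum_{l=a}^{b-1}\Big(\|g^l\|^2-\tfrac12\|g^l-\xi\|^2\Big)+t\big(\nabla\psi(x^b)-\nabla\psi(x^a)\big)^\top\xi.\tag{6}$$

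*Proof:* Let $r^l=\nabla\psi(x^{l+1})-\nabla\psi(x^l)$. From (5), $t\le1/L$, and (4),
$$\begin{aligned}\frac{\psi(x^l)-\psi(x^{l+1})}t&\ge\nabla\psi(x^{l+1})^\top g^l+\tfrac12\|r^l\|^2\\&\ge\|g^l\|^2+(r^l)^\top(g^l-\xi)+\tfrac12\|r^l\|^2+(r^l)^\top\xi\\&\ge\|g^l\|^2-\tfrac12\|g^l-\xi\|^2+(r^l)^\top\xi.\end{aligned}$$
Summing over $l$ gives (6). ∎

Taking $\xi=0$ shows that no objective increases. With convexity, it also gives the inequality from [6]
$$\psi_l(x^{l+1})-\psi_l(z)\le\frac{\|x^l-z\|^2-\|x^{l+1}-z\|^2}{2t}.\tag{7}$$
If the iterates are bounded, (7) applied to a limit point shows that they converge. The limit $x^*$ satisfies $g(x^*)=0$.

Next we show that the average velocity over a block has norm at least that of the final velocity.

**Lemma 2.2.** *For all $a\le b$,*
$$t(b-a+1)\|g^b\|\le\|x^a-x^{b+1}\|.\tag{8}$$
*In particular, $\|g^l\|$ is nonincreasing.*

*Proof:* Fix $b$ and let $a<b$. Put $N=b-a+1$, $S_a=\sum_{l=a}^bg^l$, $\xi=S_a/N$, and $r=\nabla\psi_a(x^b)-g^a$. By (5) and (6),
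$$\begin{aligned}(g^a)^\top(S_a-g^b)&\ge\frac{\psi_a(x^a)-\psi_a(x^b)}t+\tfrac12\|r\|^2\\&\ge\sum_{l=a}^{b-1}\Big(\|g^l\|^2-\tfrac12\|g^l-\xi\|^2\Big)+r^\top\xi+\tfrac12\|r\|^2.\end{aligned}$$
Completing the square and using (4),
$$r^\top\xi+\tfrac12\|r\|^2\ge r^\top g^b-\tfrac12\|g^b-\xi\|^2\ge\|g^b\|^2-(g^a)^\top g^b-\tfrac12\|g^b-\xi\|^2.$$
Since $\xi$ is the mean of $g^a,\dots,g^b$, these inequalities give
$$2(g^a)^\top S_a\ge\sum_{l=a}^b\|g^l\|^2+\frac{\|S_a\|^2}N.$$
By the Cauchy–Schwarz inequality,
$$\|S_a\|^2-\|S_{a+1}\|^2=2(g^a)^\top S_a-\|g^a\|^2\ge\frac{\|S_{a+1}\|^2}{N-1}+\frac{\|S_a\|^2}N.$$
This says that $\|S_a\|/N\ge\|S_{a+1}\|/(N-1)$. Iterating yields $\|S_a\|/N\ge\|g^b\|$, which is (8). For $b=a+1$ we obtain $2\|g^{a+1}\|\le\|g^a\|+\|g^{a+1}\|$, proving the last claim. ∎

## 3. The continuous-time case

We first consider the steepest descent system studied by Attouch and Goudou [1]. As in Rockafellar's treatment of cyclic monotonicity [9, Section 24], the hidden function will be a supremum of its tangent minorants.

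**Theorem 3.1.** *Suppose that all $f_i$ are strongly convex with modulus $\mu\ge0$, where $\mu=0$ means convex. Let $x:[0,\infty)\to\mathbb R^n$ be a $C^1$ solution of $\dot x=d(x)$. Then there is a function $\phi:\mathbb R^n\to\mathbb R$, strongly convex with the same modulus, such that*
$$-\dot x(\tau)\in\partial\phi(x(\tau))\qquad\text{for all }\tau\ge0.$$

*Proof:* Write $g_\tau=g(x(\tau))$ and $s(\tau)=\|g_\tau\|$. Let $\psi_\tau$ be a weighted sum with gradient $g_\tau$ at $x(\tau)$. Strong monotonicity and Lipschitz continuity of $\nabla\psi_\tau$ give, for $h>0$,
$$\|g(x(\tau)-hg_\tau)\|^2\le\|\nabla\psi_\tau(x(\tau)-hg_\tau)\|^2\le(1-2\mu h+L^2h^2)s(\tau)^2.$$
Since $\|g(\cdot)\|$ is Lipschitz, $s$ is locally Lipschitz and $\dot s\le-\mu s$ almost everywhere.

Define $\Phi(\tau)=-\int_0^\tau s^2$ and
$$P_\tau(y)=\Phi(\tau)+g_\tau^\top(y-x(\tau))+\frac\mu2\|y-x(\tau)\|^2.$$
We claim that $P_\tau(x(\sigma))\le\Phi(\sigma)$ for all $\sigma,\tau\ge0$.

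If $\sigma\ge\tau$, integrating (4) gives
$$\Phi(\sigma)-\Phi(\tau)\ge\psi_\tau(x(\sigma))-\psi_\tau(x(\tau)),$$
and the claim follows from strong convexity of $\psi_\tau$.

If $\sigma<\tau$, put $\ell(\rho)=\int_\rho^\tau s$. Then $s(\rho)\ge s(\tau)+\mu\ell(\rho)$ for $\rho\le\tau$, so
$$\Phi(\sigma)-\Phi(\tau)=\int_\sigma^\tau s^2\ge s(\tau)\ell(\sigma)+\frac\mu2\ell(\sigma)^2.$$
The claim follows because $\ell(\sigma)\ge\|x(\sigma)-x(\tau)\|$.

Let $\phi=\sup_\tau P_\tau$. It is finite, since $P_\tau(x(0))\le0$ and $\|\nabla P_\tau(x(0))\|\le s(\tau)+\mu\int_0^\tau s\le s(0)$. It is strongly convex with modulus $\mu$. By the claim, $P_\tau$ touches $\phi$ from below at $x(\tau)$, and therefore $g_\tau\in\partial\phi(x(\tau))$. ∎

## 4. The discrete case

Suppose now that Algorithm 1 has bounded iterates, and let $D=\sup_{j,l}\|x^j-x^l\|$. The function $\sup_{l\ge k}(g^l)^\top(x-x^l)$ shows that $E_k\le D\|g^k\|$, which is $O(1/k)$ by Lemma 2.2. To do better, we replace the integral $\Phi$ by a sum over blocks of iterations, with a penalty for each block.

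**Theorem 4.1.** *If the iterates of Algorithm 1 are bounded, then for every $k\ge0$,*
$$E_k\le t\sqrt{8LD}\,\|d^k\|^{3/2}\le\sqrt{\frac{8L}t}\,\frac{D^2}{(k+1)^{3/2}}.$$

*Proof:* The second inequality follows from (8) with $a=0$. For the first, set
$$\epsilon=t\sqrt{8LD}\,\|g^k\|^{3/2},\qquad Q(a,b)=\frac{\|x^a-x^b\|^2}{t(b-a)}.$$

Let $k\le l\le a<b$. For $j\ge l$ we have $\psi_l(x^j)\le\psi_l(x^l)$, so (5) gives
$$\|\nabla\psi_l(x^j)-g^l\|^2\le2L(g^l)^\top(x^l-x^j)\le2LD\|g^k\|.$$
Apply (6) to $\psi_l$, with $\xi$ the mean of $g^a,\dots,g^{b-1}$. The first term on its right-hand side equals $\frac t2\sum_{j=a}^{b-1}\|g^j\|^2+\frac12Q(a,b)$, which is at least $Q(a,b)$. The second is at least $-\epsilon$, because $\|\xi\|\le\|g^k\|$. Thus
$$\psi_l(x^a)-\psi_l(x^b)\ge Q(a,b)-\epsilon.\tag{9}$$

Set $V(a,a)=0$ and, for $a<b$,
$$V(a,b)=\max_{a=l_0<\dots<l_J=b}\ \sum_{i=1}^J\big(Q(l_{i-1},l_i)-\epsilon\big),$$
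where $J$ is free. For $a\le b\le c$,
$$V(a,b)+V(b,c)\le V(a,c)\le V(a,b)+V(b,c)+\epsilon.\tag{10}$$
The first inequality follows by concatenating partitions. For the second, insert $b$ into an optimal partition of $[a,c]$. This adds at most one penalty, and by the Cauchy–Schwarz inequality it does not decrease the sum of the values of $Q$.

Put $\phi_l=-V(k,l)$. We claim that
$$\phi_l+(g^l)^\top(x^j-x^l)\le\phi_j+\epsilon\qquad\text{for all }j,l\ge k.\tag{11}$$
If $j>l$, then (10), (9), and convexity give
$$\phi_l-\phi_j-\epsilon\le V(l,j)\le\psi_l(x^l)-\psi_l(x^j)\le(g^l)^\top(x^l-x^j).$$
If $j<l$, Lemma 2.2 gives $\|x^j-x^l\|\ge t(l-j)\|g^l\|$. Hence, by (10),
$$\phi_j-\phi_l+\epsilon\ge V(j,l)+\epsilon\ge Q(j,l)\ge\|g^l\|\,\|x^j-x^l\|.$$
This proves (11).

Finally, let $\phi(x)=\sup_{l\ge k}\{\phi_l+(g^l)^\top(x-x^l)\}$. By (11), $\phi(x^j)\le\phi_j+\epsilon$ for all $j\ge k$. The slopes are bounded, so $\phi$ is finite and convex, and it satisfies (3). ∎

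The exponent cannot be improved. In particular, Theorem 3.1 has no exact discrete counterpart, however small the stepsize. By scaling it is enough to consider $L=1$.

**Theorem 4.2.** *Let $L=1$ and $t\in(0,1]$. There is $c(t)>0$ with the following property. For every sufficiently large $k$, there are two convex objectives on $\mathbb R^4$ with $1$-Lipschitz gradients, and a point $x^0$ with bounded level set $\{x:F(x)\le F(x^0)\}$, such that*
$$E_k\ge c(t)\frac{D^2}{k^{3/2}}>0.$$

*Proof:* All constants in $O(\cdot)$ depend only on $t$. Set
$$A=\sqrt k,\qquad\eta=\frac1{100},\qquad\alpha=\frac{t^2\eta^3}3,\qquad\gamma=\sqrt{\tfrac14-\alpha^2}.$$

*The objectives.* Write $x=(x_1,x_2,w)$ with $w\in\mathbb R^2$, and start at $x^0=0$. Let $H$ be a convex function with $H'(r)=\min\{\max\{r,0\},1\}$. Define
$$\begin{aligned}f_1(x)&=x_1+\tfrac12\|w\|^2,\\f_2(x)&=\tfrac14x_1+\gamma x_2+H(\tfrac12x_1+\theta_1)+H(\tfrac18x_1+\eta w_2+\theta_2)\\&\quad+H(\tfrac18x_1-\alpha w_1-\eta w_2+\theta_3).\end{aligned}$$
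Their gradients are Lipschitz with constants $1$ and $1/2$. Write $u=\nabla f_1=(1,0,w)$ and $q=\nabla f_2=(p,\gamma,-e)$, where $p\in[1/4,1]$ and $e\in\mathbb R^2$.

The offsets $\theta_i$ will make all three arguments of $H$ at least $1$ at $x^0$. As long as this persists, $w=0$ and $g=(1,0,0)$. By Lemma 2.2, $\|g^l\|\le1$ for all $l$. The first coordinate of $g^l$ is at least $1/4$, so each argument of $H$ decreases by at least $t(1/32-\alpha-\eta)\ge t/50$ per step.

Each slope $H'$ therefore passes from $1$ to $0$ in $O(1)$ steps and then stays at $0$. We can start this transition at any prescribed index, by choosing $\theta_i$ so that the argument equals $1$ there. We start the first transition at index $k$, and each later one after the preceding one is complete. Then $(p,e)$ moves along the polygonal line with vertices
$$\big(1,(\alpha,0)\big),\qquad\big(\tfrac12,(\alpha,0)\big),\qquad\big(\tfrac38,(\alpha,\eta)\big),\qquad\big(\tfrac14,(0,0)\big).$$
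We call the periods spent at the last three vertices Stages 1, 2, and 3.

Write $g=\lambda u+(1-\lambda)q$. The update of $w$ is
$$w^+=(1-t\lambda)w+t(1-\lambda)e,$$
so $w\ge0$ componentwise. The point of least norm on the line through $u$ and $q$ has
$$\lambda=\frac{(p-\frac12)^2-\alpha^2+\|e\|^2+e^\top w}{(1-p)^2+\gamma^2+\|w+e\|^2}.\tag{12}$$
The numerator is nonnegative, because $\|e\|\ge\alpha$ or $|p-\frac12|\ge\frac18$. The denominator exceeds it by $1-p+\|w\|^2+e^\top w\ge0$. Thus (12) is the actual multiplier, and at every iterate
$$u^\top g=q^\top g=\|g\|^2.\tag{13}$$

*A cycle inequality.* For $a<b$, let
$$G(a,b)=(g^b)^\top(x^a-x^b)-f_1(x^a)+f_1(x^b).$$
Suppose that (3) holds, and take $k=l_0<\dots<l_J=j$. Add the inequalities (3) for the pairs $(l,x)=(l_i,x^{l_{i-1}})$ and $(l,x)=(k,x^j)$. Since $g^k=(1,0,0)$ and $w^k=0$, we obtain
$$(J+1)\epsilon\ge\sum_{i=1}^JG(l_{i-1},l_i)-\tfrac12\|w^j\|^2.\tag{14}$$

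By (13), $f_1(x^l)-f_1(x^{l+1})=t\|g^l\|^2-\frac12\|w^{l+1}-w^l\|^2$. In particular, $G(l,l+1)\ge-2$. If $q$ is constant on the indices $a,\dots,b$, then
$$\begin{aligned}q^\top(x^a-x^b)&=f_1(x^a)-f_1(x^b)+\tfrac12\sum_{l=a}^{b-1}\|w^{l+1}-w^l\|^2,\\(u^b)^\top(x^a-x^b)&=f_1(x^a)-f_1(x^b)-\tfrac12\|w^a-w^b\|^2.\end{aligned}$$
Writing $\lambda^b$ for the value of (12) at $x^b$, we get
$$G(a,b)=\frac{1-\lambda^b}2\sum_{l=a}^{b-1}\|w^{l+1}-w^l\|^2-\frac{\lambda^b}2\|w^a-w^b\|^2.\tag{15}$$
In (14), we make every transition step a separate block. These $O(1)$ blocks contribute at least $-O(1)$. It remains to choose and partition the stages.

*Stage 1.* Here $w_2=0$, and initially $w_1=O(1)$. With $y=w_1+\alpha$ and $\nu=\frac14+\gamma^2$, we have
$$\lambda=\frac{\alpha w_1}{\nu+y^2},\qquad y^+-y=t\,\frac{\alpha\nu+\alpha^2y}{\nu+y^2}\ge\frac{t\alpha^2}y.$$
Thus $y^2$ grows by at least $2t\alpha^2$ per step. End the stage when $w_1$ first reaches or exceeds $A$, which takes $O(k)$ steps. At that index, $\lambda\le\alpha/w_1$ and $w_1\le A+1$. Taking the stage as one block, (15) gives
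$$G\ge-\alpha(A+1)/2.$$

*Stage 2.* Let this stage last $N=\lceil\eta A\rceil$ steps. Throughout it, $\|w-(A,0)\|\le\eta A+O(1)$. For large $k$ we therefore have $w_1\ge A/2$ and
$$\lambda\le\frac{1+\alpha w_1+\eta w_2}{w_1^2}\le\frac{2\alpha+4\eta^2}A+O(A^{-2})\le\frac\eta{10A}.$$
Consequently $w_2^+-w_2=t(\eta-\lambda(w_2+\eta))\ge0.9\,t\eta$. Take the stage as one block. Since $\|w^a-w^b\|\le tN$, for large $k$ formula (15) gives
$$G\ge(0.405-0.05)\,t^2\eta^3A-O(1)\ge\alpha A.$$

*Stage 3.* Initially $A/2\le\|w\|\le2A$, and
$$w^+=(1-t\lambda)w,\qquad\lambda=\frac{\frac1{16}-\alpha^2}{\frac9{16}+\gamma^2+\|w\|^2}.$$
While $\|w\|\ge1$, its square decreases by at least $t(\frac1{16}-\alpha^2)/2$ per step. End one block when $\|w\|\le A^{2/3}$ first holds. End a second block, at the index $j$, when $\|w\|\le A^{1/3}$ first holds. This takes $O(k)$ steps.

Each threshold is overshot by at most $1$. On both blocks, (15) therefore gives
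$$G\ge-\frac{\|w^a\|^2}{\|w^b\|^2}\ge-O(A^{2/3}).$$
Also $\|w^j\|^2\le A^{2/3}$.

*Conclusion.* We have $J=O(1)$, and the right-hand side of (14) is at least $\alpha A/2-O(A^{2/3})$. Hence $E_k\ge c_1(t)\sqrt k$ for some $c_1(t)>0$ and all large $k$.

This argument involves only $x^0,\dots,x^j$. These points lie in the ball $\mathcal B$ of radius $j=O(k)$ about the origin. Add $\frac14\operatorname{dist}(x,\mathcal B)^2$ to $f_2$. The gradient remains $1$-Lipschitz, and these iterates and their directions are unchanged. The original $f_2$ is $2$-Lipschitz, so the new level set has diameter $O(k)$. Thus $D=O(k)$, and the result follows. ∎

## 5. The constant in the convex rate

Theorem 4.2 prevents us from applying the exact scalar analysis to a hidden function. Lemma 2.1 nevertheless gives the same leading constant. The weights below are proportional to multipliers in the dual certificate of Drori and Teboulle [2].

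**Theorem 5.1.** *For $k\ge1$, let*
$$\hat\lambda=\sum_{l=0}^{k-1}\omega_l\lambda^l,\qquad\omega_l=\frac{(k+1)(2k+1)}{k(2k-l)(2k+1-l)}.$$
*Then $\hat\lambda$ lies in the unit simplex, and Algorithm 1 satisfies*
$$\sum_{i=1}^m\hat\lambda_i\big(f_i(x^k)-f_i(z)\big)\le\frac{\|x^0-z\|^2}{4tk}\qquad\text{for every }z\in\mathbb R^n.\tag{16}$$
*If $k\ge2/(tL)$, no choice of weights in the simplex gives a smaller constant, even for $z=x^*$.*

*Proof:* Replacing $F$ by $tF$, assume that $t=1$. Put $a_l=2k+1-l$. Then
$$\sum_{l=0}^{k-1}\frac1{a_la_{l+1}}=\frac k{(k+1)(2k+1)},$$
so the $\omega_l$ sum to one. Define
$$\xi=\frac{x^k-z}k,\qquad p^l=g^l-\xi,\qquad Y_l=\sum_{j=l}^{k-1}p^j,\qquad\Delta_l=\psi_l(x^k)-\psi_l(z).$$
Note that $Y_k=0$ and $x^l-z=(2k-l)\xi+Y_l$.

Convexity gives both $\psi_l(x^l)-\psi_l(z)\le(g^l)^\top(x^l-z)$ and $\Delta_l\le k\nabla\psi_l(x^k)^\top\xi$. Combining these with (6) for $\psi_l$ on $[l,k]$,
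$$\begin{aligned}\frac{k+1}k\Delta_l&\le(g^l)^\top(a_l\xi+Y_l)-\sum_{j=l}^{k-1}\Big(\|g^j\|^2-\tfrac12\|p^j\|^2\Big)\\&=(k+1)\|\xi\|^2+\xi^\top(a_{l+1}Y_l-a_lY_{l+1})\\&\quad+\frac12\Big(\|Y_l\|^2-\|Y_{l+1}\|^2-\sum_{j=l+1}^{k-1}\|p^j\|^2\Big).\end{aligned}$$
Since $a_{l+2}\ge2(k-l-1)$, the Cauchy–Schwarz inequality gives $\sum_{j=l+1}^{k-1}\|p^j\|^2\ge2\|Y_{l+1}\|^2/a_{l+2}$. The last parenthesis is therefore at most $\|Y_l\|^2-(a_l/a_{l+2})\|Y_{l+1}\|^2$.

Dividing by $a_la_{l+1}$, we obtain
$$\frac{\omega_l\Delta_l}{2k+1}\le\frac{(k+1)\|\xi\|^2}{a_la_{l+1}}+W_l-W_{l+1},\qquad W_l=\frac{\xi^\top Y_l}{a_l}+\frac{\|Y_l\|^2}{2a_la_{l+1}}.$$
Summing over $l$ yields
$$\sum_{l=0}^{k-1}\omega_l\Delta_l\le k\|\xi\|^2+\xi^\top Y_0+\frac{\|Y_0\|^2}{4k}=\frac{\|x^0-z\|^2}{4k},$$
which is (16).

For the last claim, return to general $t$. Take $f_1(x)=x$ and $f_2(x)=Lx^2/2$ on $\mathbb R$, with $x^0=2kt$. For $x\ge0$ we have $g(x)=\min\{1,Lx\}$. If $ktL\ge2$, then $x^k=kt$ and $x^*=0$. Both gaps $f_i(x^k)-f_i(x^*)$ are at least $kt=\|x^0-x^*\|^2/(4tk)$. ∎

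**Remark 5.1.** If the level set of $x^0$ lies within distance $R$ of $x^0$, then (16) gives
$$\sup_z\min_i\big(f_i(x^k)-f_i(z)\big)\le\frac{R^2}{4tk}.$$
For smooth problems, this halves the constant in the merit function bound of [10].

When $m=1$, the choice of averaging is irrelevant. With two objectives, the uniform average in (2) already loses the full factor of two.

**Theorem 5.2.** *For every $c<1/2$ there are two convex objectives on $\mathbb R^2$ with $L$-Lipschitz gradients, a run of Algorithm 1 with $t=1/L$ converging to a point $x^*$, and an index $k$, such that*
$$\sum_{i=1}^2\bar\lambda_i\big(f_i(x^k)-f_i(x^*)\big)>c\,\frac{\|x^0-x^*\|^2}{tk}.$$

*Proof:* Let $f$ be the closed perspective of the exponential. Thus $f(x)=x_1\exp(x_2/x_1)$ for $x_1>0$, $f(x)=0$ for $x_1=0$ and $x_2\le0$, and $f=+\infty$ elsewhere. Fix $B>2$, set $M=B\exp(B)$ and $x^0=(1,B)$, and define
$$f_2(x)=\min_y\Big\{f(y)+\frac{\|x-y\|^2}{2t}\Big\},\qquad f_1(x)=f_2(x)+Mx_1.$$
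We use the standard properties of the Moreau envelope $f_2$. It is convex, its gradient is $1/t$-Lipschitz, and
$$\nabla f_2(x)\in\partial f\big(x-t\nabla f_2(x)\big).\tag{17}$$
As $t\to0$, $\nabla f_2\to\nabla f$ uniformly on compact subsets of $\{x_1>0\}$.

Now $\nabla f(1,b)=\exp(b)(1-b,1)$. For small $t$, it follows that $-M<\partial_1f_2<0$ and $\partial_2f_2>1$ on $\{1\}\times[3/2,B]$. On this segment,
$$g=(0,\partial_2f_2),\qquad M\lambda_1=-\partial_1f_2.$$
Let $k$ be the first index with $x_2^k\le2$. Then $x_1^k=1$, and as $t\to0$,
$$tM\sum_{l=0}^{k-1}\lambda_1^l=\sum_{l=0}^{k-1}(x_2^l-x_2^{l+1})\frac{-\partial_1f_2(x^l)}{\partial_2f_2(x^l)}\longrightarrow\int_2^B(b-1)\,db=\frac{B(B-2)}2.\tag{18}$$

We next locate the limit of the run. If $\lambda_1^l=0$, then $x^{l+1}\in\operatorname{dom}f$ by (17). If $\lambda_1^l>0$, minimality of $\|g^l\|$ forces $g_1^l\le0$. Hence $x_1^l\ge0$ for all $l$, and $F(x^l)\ge0=F(0)$. By (7), $\|x^l\|$ is nonincreasing. The iterates thus converge to a point $x^*$ with $g(x^*)=0$ and $\|x^*\|\le\|x^k\|\le\sqrt5$.

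At this point, $\nabla f_2(x^*)=(-\lambda M,0)$ for some $\lambda\in[0,1]$. Since $\partial_2f>0$ on $\{x_1>0\}$, (17) implies that $x_1^*+t\lambda M=0$. Therefore $x_1^*=0$, and
$$tk\sum_{i=1}^2\bar\lambda_i\big(f_i(x^k)-f_i(x^*)\big)=tk\big(f_2(x^k)-f_2(x^*)\big)+tM\sum_{l=0}^{k-1}\lambda_1^l.$$
The first term on the right is nonnegative, and $\|x^0-x^*\|\le B+4$. Choose $B$ with $B(B-2)>2c(B+4)^2$, and then take $t$ small enough in (18). ∎

## 6. Concluding remarks

For smooth convex objectives, each continuous-time steepest descent trajectory is a subgradient trajectory of one convex function. For bounded runs with a fixed stepsize $t\le1/L$, the same holds for the tail from iteration $k$, with a worst-case error of exact order $k^{-3/2}$. This discrepancy does not affect the optimal constant $1/4$ in the convex rate.

Several questions remain. The function in Theorem 4.1 serves a whole tail, but depends on where the tail starts. We have not shown that one function attains this order for all $k$ simultaneously. We have also not determined the sharp dependence of $E_k$ on the product $tL$. Finally, Lemma 2.1 uses a constant stepsize no larger than $1/L$, so the backtracking rules of [6] would need a further argument.
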